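# Many-vehicle Limit of Multi-lane Aw–Rascle–Zhang Traffic with Lane Changing and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives second-order multi-lane traffic dynamics from the motion of individual vehicles. The vehicles travel on a ring road under the follow-the-leader law of the Aw–Rascle–Zhang (ARZ) model, with relaxation, spatially smooth variable speed limits (VSL), and a common speed cap below every driver's free speed. They change lanes at random, at smooth rates that do not depend on the individual gaps, and keep their free speed when they do so. For initial data of bounded variation away from vacuum, of any size, the vehicle counts converge on every finite horizon to the unique entropy solution of a kinetic ARZ system. Shocks and stopped traffic are included. With of order $1/\varepsilon$ vehicles, the error beyond the initial one is $O(\varepsilon^{1/2}\log^{3/2}(1/\varepsilon))$, which is optimal up to the logarithm. The same bound holds in closed loop for feedback laws that are Lipschitz in the counts. Finally, we show for two lanes that the limit obeys no autonomous evolution law for the densities and velocities alone.

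## 1 Introduction

Controllers for freeway traffic are designed on partial differential equations (PDEs), but they act on vehicles. On a single lane, the link between the two levels is well studied. The ARZ model [2,3] corresponds to a follow-the-leader law [4], and many-vehicle limits are proved in [5,6]. When different drivers are finely mixed in a fixed order, homogenization gives an effective velocity [7,8].

Less is known when vehicles change lanes. Yu and Krstic [1] stabilize the linearization of a two-lane ARZ model whose lanes exchange vehicles at constant rates. They close by noting that such exchange terms are open to doubt. This leaves two questions. Which PDE do lane-changing ARZ vehicles obey? Does a feedback law designed on that PDE have the same effect on the vehicles?

Multi-lane models have been obtained from kinetic closures [9] and from microscopic lane-changing rules [10,11]. In [10,11], agreement with the vehicle dynamics is tested numerically. Convergence theorems exist for mean-field models with nonlocal interactions [12], and for the multi-lane exclusion process, whose limit is a scalar conservation law [13]. First-order multi-lane balance laws are analyzed in [14]. To our knowledge, no convergence theorem covers a second-order nearest-leader model with lane changing. The difficulty is that each lane change perturbs nearby velocities by order one and reorders the drivers. The total variation estimates used on a single lane are therefore lost.

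This paper answers both questions for a ring road with capped speeds, where vehicles keep their free speed during a lane change and the rates do not depend on individual gaps. For data of bounded variation away from vacuum, we prove that the limit system has a unique global solution and that the vehicles converge to it at a nearly optimal rate, in open and closed loop. The density exchange terms of [1] turn out to be exact. However, no choice of velocity equations closes the system.

The proof compares cumulative counts and borrows several ideas. The effective velocity and the corrector come from [7,8]. The doubling of variables is inspired by Lions and Souganidis [15], and the entropies are of the adapted type of [16]. Existence follows Serre's argument for Temple systems [17], and an earlier uniqueness theory for such systems is due to Heibig [18]. The dyadic treatment of fluctuations is in the spirit of Leighton and Shor [19].

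Section 2 presents the two models. Section 3 constructs entropy solutions, and Section 4 proves convergence. Section 5 treats feedback. Section 6 gives a two-lane scenario in which closure fails.

## 2 Problem Statement

We first describe the vehicles, then their limit, and then the distance between the two. The road is $\mathbb T=\mathbb R/\mathbb Z$, lifted periodically to $\mathbb R$, with lanes $i=1,\dots,n$.

### 2.1 Multi-lane follow-the-leader model

The pressure is $p(\rho)=v_m(\rho/\rho_m)^\gamma$ with $\gamma>0$. Each vehicle has mass $\varepsilon<1/3$ and a free speed $w\in I=[w_-,w_+]$. Fix a speed cap $\bar v\in(0,w_-)$ and set
$$h(\theta)=\min\{\max\{\theta,0\},\bar v\},\qquad V(r,w)=h\big(w-p(1/r)\big),\qquad V(0,w)=0 .$$
The function $V$ is Lipschitz, and nondecreasing in $r$.

Number the vehicles of lane $i$ in order, and put $r_k=(x_{k+1}-x_k)/\varepsilon$. They move according to
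$$\dot x_k=u_i(t,x_k)V(r_k,w_k),\qquad \dot w_k=b_i(w_k):=\frac{W_i-w_k}{T_i^e}.\tag{1}$$
Here $W_i\in I$, $T_i^e>0$ is the relaxation time, and $u_i$ is the VSL factor. For $u_i=1$ and $0<\dot x_k<\bar v$, this is the model of [4] with equilibrium velocity $W_i-p(\rho)$.

A vehicle jumps from lane $i$ to lane $j$ with intensity $a_{ij}(t,x_k,w_k)$, keeping $x_k$ and $w_k$. If that position is occupied, it is placed last among the vehicles there. Since $V(0,w)=0$, there is no overtaking within a lane. The coefficients of [1] correspond to $n=2$, $u_i=1$, $W_i=v_m$, $a_{12}=1/T_f$ and $a_{21}=1/T_s$.

Let $\mathcal U$ be the set of tuples $U=(u_i(x),a_{ij}(x,w))$ with $0\le u_i\le1$, $a_{ij}\ge0$, and $W^{3,\infty}$ norms bounded by a fixed constant. It is compact for the supremum norm $|\cdot|$. An *input* is a measurable map $t\mapsto U(t)\in\mathcal U$. The input $U^\varepsilon$ of the vehicles may be any predictable process in $\mathcal U$.

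### 2.2 Kinetic multi-lane ARZ model

A driver $w$ travels at speed $\theta\in(0,\bar v)$ when the spacing is $1/p^{-1}(w-\theta)$. To include stopped and free traffic, choose smooth nondecreasing functions $\alpha_1,\alpha_2$ with $\alpha_1'+\alpha_2'>0$ such that

- $\alpha_1=\theta$ and $\alpha_2=0$ for $\theta\le\bar v$;
- $\alpha_1$ is a constant less than $w_-$ and $\alpha_2=\theta$ for large $\theta$.

Define $s_\theta(w)=1/p^{-1}(w-\alpha_1(\theta))+\alpha_2(\theta)$. It increases from $0$ to $\infty$ with $\theta$, and
$$V(s_\theta(w),w)=h(\theta),\qquad (1+|\theta|)\,\partial_\theta s\ge cs,\qquad |\partial_ws|\le Cs.\tag{2}$$
For a nonzero measure $f\ge0$ on $I$, let $\Theta[f]$ be the unique root of $\langle f,s_\theta\rangle=1$. This equation says that the spacings fill the road.

The macroscopic state of lane $i$ is a measure $f_i(t,x)\ge0$ on $I$, with density $\rho_i=\langle f_i,1\rangle$. The model is
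$$\partial_tf_i+\partial_x(v_if_i)=Q_if,\qquad v_i=u_i\,h(\Theta[f_i]),\tag{3}$$
$$\langle Q_if,\varphi\rangle=\langle f_i,b_i\varphi'\rangle+\sum_{j\ne i}\big(\langle f_j,a_{ji}\varphi\rangle-\langle f_i,a_{ij}\varphi\rangle\big).$$
Ordinary ARZ data correspond to *monokinetic* measures $f_i=\rho_i\delta_{w_i}$.

For a given lane and $\theta\in\mathbb R$, put
$$m=\langle f_i,s_\theta\rangle-1,\qquad q=v_i(m+1)-u_ih(\theta).$$
Then $m$ has the sign of $\theta-\Theta[f_i]$. The density stays in a compact subset of $(0,\infty)$ exactly when $\Theta[f_i]$ stays bounded. In that case $|m|\ge c\min\{1,|\theta-\Theta[f_i]|\}$, and hence
$$|q|\le C|m|.\tag{4}$$

An *entropy solution* on $[0,T]$ is a weakly measurable $f$, weakly continuous in time, with densities between two positive constants. It must satisfy (3) in distributions when tested with any $\varphi\in C^1(I)$. In addition, for each lane and each $\theta$ there must be a constant $C_\theta$ such that
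$$\partial_t|m|+\partial_x(q\operatorname{sgn}m)\le C_\theta .\tag{5}$$

### 2.3 Vehicle counts

For a signed measure $\mu$ on $I$, let $\|\mu\|_l$ be the supremum of $\langle\mu,\varphi\rangle$ over $\varphi\in C^l(I)$ with $|\varphi|,\dots,|\varphi^{(l)}|\le1$. Define
$$d(t)=\max_i\ \sup_{A}\Big\|\varepsilon\sum_{k\text{ in lane }i,\ x_k\in A}\delta_{w_k}-\int_Af_i(t,x)\,dx\Big\|_2 ,$$
where $A$ ranges over all arcs, including points and the whole ring.

Let $N_i^\varepsilon(t,x)$ be $\varepsilon$ times the number of passages at $x$ in lane $i$ up to time $t$. This is the reading of a loop detector. Let $N_i$ be the Lipschitz representative of $\int_0^t\rho_iv_i\,d\tau$. The total error is
$$\mathcal D(t)=\sup_{\tau\le t}\Big(d(\tau)+\max_i\sup_x|N_i^\varepsilon-N_i|(\tau,x)\Big).$$
The same formulas define the distance between two macroscopic solutions. We write
$$\eta=\sqrt{\varepsilon\log(1/\varepsilon)},\qquad e_\varepsilon=\eta\log(1/\varepsilon).$$

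Any datum with densities between positive constants can be approximated with $d(0)\le C\eta$. To do so, divide each lane into cells of mass $\varepsilon$, and put one vehicle in each full cell. Draw its free speed independently from the distribution of the cell. Then apply Hoeffding's inequality to the $O(1/\varepsilon)$ partial sums at $O(1/\varepsilon)$ equally spaced thresholds in $w$.

## 3 Entropy Solutions of the Kinetic Model

This section constructs global solutions and derives the two properties needed to compare them with vehicles.

### 3.1 Global existence

**Theorem 1.** *Suppose that $x\mapsto f_i(0,x)$ has bounded variation for $\|\cdot\|_1$ and that $\inf\rho_i(0,\cdot)>0$ for all $i$. For every input and every $T$, there is an entropy solution on $[0,T]$ with these data. Its density bounds are independent of the input.*

**Proof.** We use the staggered Lax–Friedrichs scheme with $\Delta t=\lambda\Delta x$. Coefficients are evaluated at the center of the new cell and averaged over the time step. In each lane, adjacent values $f_L,f_R$ first produce
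$$f^*=\tfrac12\big(1+\lambda uh(\Theta[f_L])\big)f_L+\tfrac12\big(1-\lambda uh(\Theta[f_R])\big)f_R .$$
In a second step we add to $f_i^*$ the measure
$$\Delta t\Big(\sum_{j\neq i}(a_{ji}f_j^*-a_{ij}f_i^*)-(\partial_xu_i)h(\Theta[f_i^*])f_i^*\Big),$$
and push the result forward by $w\mapsto w+\Delta t\,b_i(w)$. Both steps preserve positivity for small $\lambda$ and $\Delta t$. We use the coordinates $\Theta$ and $\mu=f/\rho$, so that $f=\mu/\langle\mu,s_\Theta\rangle$.

Suppose that $\Theta$ lies in a given compact interval, and take $\lambda C<1$ with $C$ from (4). The first step satisfies
$$m^*=\tfrac12(m_L+\lambda q_L)+\tfrac12(m_R-\lambda q_R),$$
and the two brackets have the signs of $m_L$ and $m_R$. Hence $\Theta^*$ lies between $\Theta_L$ and $\Theta_R$, and
$$|m^*|\le\tfrac12(|m_L|+\lambda q_L\operatorname{sgn}m_L)+\tfrac12(|m_R|-\lambda q_R\operatorname{sgn}m_R).\tag{6}$$
Also, $\mu^*$ lies on the segment $[\mu_L,\mu_R]$. So this step does not increase $\max|\Theta|$ or the total variations of $\Theta$ and $\mu$.

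By (2), the second step gives, for every $\theta$,
$$(1-C\Delta t)\langle f_i^*,s_\theta\rangle\le\langle f_i^{\rm new},s_\theta\rangle\le(1+C\Delta t)\max_j\langle f_j^*,s_\theta\rangle .$$
By (2) again, $1+\max|\Theta|$ grows by a factor of at most $1+C\Delta t$. This $C$ depends only on the model. The compact interval, and then $\lambda$, can therefore be fixed in advance.

The addition in the second step changes $(\Theta_i,\mu_i)$ by $\Delta t$ times a uniformly Lipschitz function of $x$ and all the $(\Theta_j,\mu_j)$. The push-forward is nonexpansive on $\mu_i$ for $\|\cdot\|_1$. By implicit differentiation, it changes $\Theta_i$ by $\Delta t$ times a uniformly Lipschitz function of $(\Theta_i,\mu_i)$. Thus the sum of all total variations grows by at most $C\Delta t$ times one plus itself.

The approximations are consequently bounded in variation, and change by $O(\Delta t)$ in $L^1$ per step. Helly's theorem gives a subsequence converging almost everywhere to a limit that is Lipschitz in time with values in $L^1$. Summation by parts yields (3). The second step changes $|m|$ by $O(\Delta t)$, and $q\operatorname{sgn}m$ is continuous in $f$ by (4). So (6) yields (5). ∎

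### 3.2 Trajectories and a maximum principle

Fix an entropy solution and a lane, and write $F[y,y']=\int_y^{y'}f_i(t,x)\,dx$.

**Lemma 2.** *There is a family of curves $\zeta$, called trajectories, one through each point, with $0\le\dot\zeta\le\bar v$. For $\varphi\in C^1(I)$, the following quantities are locally Lipschitz and satisfy almost everywhere*
$$\frac d{dt}\langle F[\zeta^0,\zeta],\varphi\rangle=\int_{\zeta^0}^{\zeta}\langle Q_if,\varphi\rangle dx,\qquad \partial_t\langle F[\zeta,y],\varphi\rangle=-v_i\langle f_i,\varphi\rangle+\int_\zeta^y\langle Q_if,\varphi\rangle dx .$$

**Proof.** Put $S^\varphi=\int_0^x\langle Q_if,\varphi\rangle$. By (3), there is a locally Lipschitz $P^\varphi$ with
$$P_x^\varphi=\langle f_i,\varphi\rangle,\qquad P_t^\varphi+v_iP_x^\varphi=S^\varphi .$$
The map $P^1(t,\cdot)$ is bi-Lipschitz. Let $Y(t,\cdot)$ be its inverse. Solve $\dot z=S^1(t,Y(t,z))$, whose right side is Lipschitz in $z$, and set $\zeta=Y(t,z)$.

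The map $(t,z(0))\mapsto(t,\zeta(t))$ is locally bi-Lipschitz, so the chain rule holds along almost every curve. It gives first $\dot\zeta=v_i$, and then $\frac d{dt}P^\varphi(t,\zeta)=S^\varphi(t,\zeta)$. The speed bound and the integrated identity extend to every curve by continuity. Both formulas follow by subtraction. ∎

**Lemma 3.** *Let $\Psi$ be Lipschitz near $(\bar t,\bar y)$, with $\Psi_y=m$, $\Psi_t=-q+S$ and $|S|\le\beta$, where $m,q$ satisfy (4) and (5). Suppose that for $t\le\bar t$,*
$$\Psi(t,y)\le\Psi(\bar t,\bar y)+\alpha(t-\bar t)+o(|t-\bar t|+|y-\bar y|).$$
*Then $\alpha\le\beta$. The same statement holds for $-\Psi$.*

**Proof.** Translate the point to the origin, and subtract $\Psi(0,0)+\beta t$ from $\Psi$. Then $S\le0$. Suppose that $a=\alpha-\beta>0$, and let $L$ be the constant in (4). For small $\ell$,
$$\Psi\le-a\ell/2\qquad\text{when } -2\ell\le t\le-\ell,\quad |y|\le(2L+2)\ell .$$
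Choose a smooth convex $H$ with $H=0$ on $(-\infty,-a\ell/2]$ and $H'=1$ on $[-a\ell/4,\infty)$. Multiply (5) by the nonnegative Lipschitz function $H'(\Psi)$. Since $\Psi_t|m|+\Psi_y\,q\operatorname{sgn}m=S|m|\le0$, we obtain
$$\partial_t\big(H'(\Psi)|m|\big)+\partial_y\big(H'(\Psi)q\operatorname{sgn}m\big)\le C .$$
Integration over the cone $|y|\le\ell+L|t|$ gives $\int_{-\ell}^{\ell}H'(\Psi)|m|\,dy\le C\ell^2$ for almost every $t\in(-\ell,0)$. As $\partial_tH(\Psi)\le LH'(\Psi)|m|$, it follows that
$$\int_{-\ell}^\ell H(\Psi(0,y))\,dy\le C\ell^3 .$$
But $H(\Psi(0,y))\ge\max\{0,a\ell/4-C|y|\}$, so this integral is at least $c\ell^2$. This is a contradiction for small $\ell$. Finally, (4) and (5) are unchanged when $(m,q)$ is replaced by $(-m,-q)$. ∎

## 4 Many-vehicle Limit

We split the error in each lane into two parts. The first is the composition of a string of vehicles, which car following does not alter. The second is the position of the string, which obeys a maximum principle.

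Fix an entropy solution with input $U$, and put $\omega(t)=|U^\varepsilon(t)-U(t)|$. Constants $c,C$ depend only on $T$, the model and the density bounds of $f$. Constants $C_K$ may also depend on a number $K\ge1$, which is chosen at the end. Neither kind depends on the short time $T_0\le1/2$, which we take small in terms of $K$.

### 4.1 Cuts and an a priori bound

A *cut* in a lane is a gap between consecutive vehicles, together with a point $\xi$ of that closed gap. Between lane changes, the cut stays at a fixed fraction of its gap. At a lane change it keeps its position, and passes to the merged gap or to a piece of the split gap that contains it. Cuts can be followed forward and backward in time. They have speeds in $[0,\bar v]$, and no vehicle of the lane crosses them.

Let $F^\varepsilon[\xi,\xi']$ be the sum of $\varepsilon\delta_{w_k}$ over the vehicles between two cuts, with a minus sign if $\xi'$ is behind $\xi$. We identify vehicle $k$ with the cut at $x_k$ in the gap behind it. Thus $F^\varepsilon[k,k+1]=\varepsilon\delta_{w_k}$.

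Take $0\le t_0<t_1\le\min\{T,t_0+T_0\}$, and set
$$\delta=\mathcal D(t_0)+T_0^{-1}\Big(e_\varepsilon+\int_{t_0}^{t_1}\omega\Big).\tag{7}$$
Then $\delta\ge\eta$ and $\varepsilon\le\delta^2$. Until Section 4.5 we assume $\delta\le T_0$.

In each lane, start a reference cut $\xi^0$ and a reference trajectory $\zeta^0$ at time $t_0$ from a point $x^0\in[-\frac12,\frac12]$. Assume that, for some $t_*\le t_1$ and in every lane,
$$d\le K\delta,\qquad|\xi^0-\zeta^0|\le K\delta\qquad\text{on }[t_0,t_*].\tag{8}$$
Our aim is to improve $K$ in (8) to a constant independent of $K$.

By (7) and (8), two facts hold on all of $[0,t_*]$. Every gap is at most $C_K\delta$. Every interval of length $\ell\ge\delta$ carries vehicle mass at most $C_K\ell$.

### 4.2 Fluctuations of the lane changes

Consider two lanes $i\neq j$ and a dyadic square in $(t,x)$, of side $\ell\in[\eta,1]$, that meets $[0,T]\times\mathbb T$. Take a threshold $z$ in a fixed grid of $O(1/\varepsilon)$ points of $I$, with mesh at most $\varepsilon$ and containing $w_+$. Let $\Pi(t)$ be $\varepsilon$ times the number of changes $i\to j$ in the square, up to time $t$, with $w\le z$. Let $\bar\Pi$ be its compensator.

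For $|\vartheta|\le1$ we have $e^\vartheta-1-\vartheta\le\vartheta^2$. Hence $\exp\{(\vartheta(\Pi-\bar\Pi)-\vartheta^2\bar\Pi)/\varepsilon\}$ is a supermartingale. The maximal inequality with $\vartheta=\pm\eta/\ell$ shows that
$$|\Pi(t)-\bar\Pi(t)|\le\eta\big(\bar\Pi(t)/\ell+5\ell\big)\quad\text{for all }t\le T,\tag{9}$$
except with probability $2\varepsilon^5$. There are $O(\varepsilon^{-2})$ choices of lanes, square and threshold. So (9) holds for all of them on an event $\mathcal G_\varepsilon$ of probability at least $1-C\varepsilon^3$. This event does not depend on $f$. The rest of the argument is deterministic and takes place on $\mathcal G_\varepsilon$.

Fix a lane $i$. Place a mass $+\varepsilon$ at the point $(t,x,w)$ of each change into the lane, and a mass $-\varepsilon$ at each change out of it. Let $M$ be this measure minus its compensator. For a region $\Omega$ in $(t,x)$, $M(\Omega)$ is a measure on $I$.

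**Lemma 4.** *(a) Up to time $t_*$, a rectangle with sides at most $C_K\delta$ contains at most $C_K\delta^2/\varepsilon$ lane changes.*

*(b) Let $\Omega$ be the oriented region between two piecewise continuous paths in $[-4,4]$, over a subinterval of $[t_0,t_*]$. Suppose that each path satisfies $|\xi(\tau)-\xi(\tau')|\le C_K(|\tau-\tau'|+\delta)$. Then*
$$\|M(\Omega)\|_1\le C_KT_0\delta ,$$
*however the lane changes on the paths themselves are counted.*

**Proof.** For a square of side $\ell\ge\delta$ we have $\bar\Pi\le C_K\ell^2$ up to time $t_*$. So (9) gives $|\Pi-\bar\Pi|\le C_K\eta\ell$, which proves (a).

Approximate $\varphi\in C^1(I)$ by a step function on the grid and sum by parts. This gives $\|M(D)\|_1\le C_K\eta\ell$ whenever $D$ is such a square restricted to a time interval ending by $t_*$.

For (b), it suffices to treat the region between $x=-5$ and one path. Restrict all squares to the given time interval. Take the maximal dyadic squares, of side between $\delta$ and $1$, that lie in this region strictly to the left of the path. A maximal square of side $\ell<1$ is within $C_K\ell$ of the path, so there are at most $C_K/\ell$ of each side $\ell$. Each scale therefore contributes at most $C_K\eta$, and all scales together at most $C_Ke_\varepsilon\le C_KT_0\delta$.

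The rest of the region, including the path, is covered by $C_KT_0/\delta$ squares of side in $[\delta,2\delta)$. On each of them the total variation of $M$ is at most $C_K\delta^2$. ∎

### 4.3 Composition error

For a cut $\xi$ and a trajectory $\zeta$ in $[-4,4]$, define
$$Z(t)=F^\varepsilon[\xi^0,\xi]-F[\zeta^0,\zeta].$$
Vehicles sharing a position have total mass at most $d$. So (8) and the density bounds give
$$\|Z\|_2\le C(K\delta+|\xi-\zeta|),\qquad|\xi-\zeta|\le C(K\delta+\|Z\|_2).\tag{10}$$
The measure $F^\varepsilon[\xi^0,\xi]$ changes only through relaxation and lane changes. Together with Lemma 2, this gives
$$\langle Z(t)-Z(t'),\varphi\rangle=\int_{t'}^t\big(\langle Z,b_i\varphi'\rangle+\langle R,\varphi\rangle\big)d\tau+\langle M(\Omega),\varphi\rangle .\tag{11}$$
Here $\Omega$ is the region between $\xi^0$ and $\xi$ over $(t',t]$. The measure $R$ is the net exchange intensity of the vehicles between $\xi^0$ and $\xi$, minus that of $f$ between $\zeta^0$ and $\zeta$. It satisfies
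$$\|R\|_2\le C(K\delta+|\xi-\zeta|+\omega).\tag{12}$$
Indeed, $x\mapsto a_{ji}(t,x,\cdot)\varphi$ is Lipschitz into $C^2(I)$. By summation by parts in $x$, replacing the vehicles by $f$ costs $Cd$. Changing the input costs $C\omega$, and moving the endpoints costs $C(K\delta+|\xi-\zeta|)$.

**Lemma 5.** *For $t\in[t_0,t_*]$ and each vehicle of lane $i$ with $|x_k|\le3$, there is a point $y_k$ such that*
$$\|F^\varepsilon[\xi^0,k]-F[\zeta^0,y_k]\|_2\le C\delta,\qquad|y_k-x_k|\le C_K\delta .$$
*At $t=t_0$ one can take $y_k=x_k$.*

**Proof.** Follow the cut of vehicle $k$ backward to $t_0$, and call it $\xi$. Let $\zeta$ be the trajectory with $\zeta(t_0)=\xi(t_0)$. Then $\|Z(t_0)\|_2\le C\delta$. Write $M_\tau$ for the last measure in (11) over $(t_0,\tau]$.

Let $\varphi_\tau$ be $\varphi$ composed with the flow of $b_i$ from $\tau$ to $t$. This flow is an affine contraction of $I$, so it does not increase the $C^2$ norm. Since $\partial_\tau\varphi_\tau=-b_i\varphi_\tau'$, (11) gives
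$$\frac d{d\tau}\langle Z-M_\tau,\varphi_\tau\rangle=\langle M_\tau,b_i\varphi_\tau'\rangle+\langle R,\varphi_\tau\rangle .$$
Lemma 4, (7), (10) and (12) now yield
$$\|Z(t)\|_2\le C\delta+C_KT_0\delta+C\int_{t_0}^t\|Z\|_2\,d\tau ,$$
and the same inequality holds at earlier times. Take $C_KT_0\le1$, apply Gronwall's lemma, and set $y_k=\zeta(t)$. The second bound follows from (10). ∎

### 4.4 Position error

Fix $\sigma=\pm1$. Let $J$ be a compact interval containing all values of $\Theta[f_i]$ with a margin of one. For a vehicle with $|x_k|\le3$ and a measure $\Gamma$ with $\|\Gamma\|_3\le\delta$, define
$$G(y,\theta)=\sigma\Big(\big\langle F^\varepsilon[\xi^0,k]-F[\zeta^0,y]+\Gamma,\ s_\theta\big\rangle+y-x_k\Big)+\delta g(\theta),$$
$$E(t,k,\Gamma)=\max_{y\in\mathbb R}\ \min_{\theta\in J}\ G(y,\theta).$$
Here $g(\theta)=Be^{(\Lambda+1)\theta}$, where $\Lambda>0$ satisfies $|\partial_\theta^2s|\le\Lambda\,\partial_\theta s$ on $J\times I$. The constant $B$ is large and independent of $K$.

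**Lemma 6.** *We have $|E-\sigma(y_k-x_k)|\le C\delta$, and every maximizer $\bar y$ is within $C\delta$ of $y_k$. If $\bar\theta$ minimizes $G(\bar y,\cdot)$, then for every $P\in C^1(J)$,*
$$\min_J\big(G(\bar y,\cdot)+P\big)\ge E+P(\bar\theta)-C\|P'\|_\infty^2/\delta .\tag{13}$$

**Proof.** By Lemma 5,
$$G=\sigma(y_k-x_k)+\sigma\int_y^{y_k}m(t,x,\theta)\,dx+\psi(\theta)+\delta g(\theta),\qquad\|\psi\|_{C^2(J)}\le C\delta .$$
At the two ends of $J$ we have $m\le-c$ and $m\ge c$, respectively. Hence
$$\min_\theta G\le\sigma(y_k-x_k)-c|y-y_k|+C\delta .$$
At $y=y_k$, the minimum is at least $\sigma(y_k-x_k)-C\delta$. This proves the first two claims.

Let primes denote derivatives in $\theta$. In absolute value, the second derivative of the integral term is at most $\Lambda$ times its first derivative. For large $B$ it follows that
$$G''\ge-\Lambda|G'|+\delta(g''-\Lambda g'-C)\ge\delta-\Lambda|G'| .$$
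If $\bar\theta<\max J$, then $G'(\bar\theta)\ge0$. Comparison with $z'=\delta-\Lambda|z|$, $z(\bar\theta)=0$, gives $G'\ge c\delta(\theta-\bar\theta)$ to the right of $\bar\theta$. The argument on the left is symmetric. So $G(\bar y,\theta)\ge E+c\delta(\theta-\bar\theta)^2$ on $J$, and (13) follows from Young's inequality. ∎

We next follow $E$ backward over one short step. Let $[t',t'']\subset[t_0,t_*]$ have length at most $\delta$. Let vehicle $k''$ be at $x_*\in[-\frac52,\frac52]$ at time $t''$. Let $\xi$ be its cut followed backward, and let $\zeta$ be the trajectory through $(t'',x_*)$. Using the measure $Z$ of this pair, extend a given $\Gamma(t'')$ by
$$\Gamma(t)=\Gamma(t'')+Z(t'')-Z(t).\tag{14}$$
This choice removes the influence of distant lane changes, because
$$F^\varepsilon[\xi^0,k]-F[\zeta^0,y]+\Gamma(t)=F^\varepsilon[\xi,k]-F[\zeta,y]+\text{a constant measure}.\tag{15}$$

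**Lemma 7.** *Suppose that $\|\Gamma\|_3\le\delta$ on $[t',t'']$. Then at time $t'$ there is a vehicle $k'$ of lane $i$, within $C_K\delta$ of $x_*$, such that*
$$E(t'',k'',\Gamma(t''))\le E(t',k',\Gamma(t'))+C_K\delta^2+C\int_{t'}^{t''}\omega .$$

**Proof.** *Localization.* Choose a smooth $\kappa$ that vanishes on $(-\infty,0]$, with $0\le\kappa'\le\frac12$ and $\kappa'=\frac12$ on $[1,\infty)$. For a constant $C_1$ fixed below, put
$$\chi(t,x)=\delta\,\kappa\Big(\frac{|x-x_*|-C_1(t''-t)}\delta\Big),\qquad\mathcal E(t)=\max_{|x_k|\le3}\big(E(t,k,\Gamma(t))-\chi(t,x_k)\big).$$
Then $\chi_t=C_1|\chi_x|$, $|\chi_x|\le\frac12$ and $|\chi_{xx}|\le C/\delta$.

By Lemmas 5 and 6, $|E|\le C_K\delta$. Gaps are at most $C_K\delta$, and $\chi$ grows linearly away from $x_*$. So there is a window $|x-x_*|\le C_K\delta$ containing all maximizing vehicles, their neighbors, their points $\bar y$, and both $\xi$ and $\zeta$.

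Between lane changes, $\mathcal E$ is Lipschitz. Consider a time $t$ at which $\mathcal E$ is differentiable, (1) holds, and $u_i(\cdot,x_*)$ has a Lebesgue point. Let $k,\bar y,\bar\theta$ attain $\mathcal E(t)$, and put $\bar s=s_{\bar\theta}(w_k)$.

*Comparison with the leader.* Replacing $k$ by $k+1$ adds $P=\sigma\varepsilon(s_\theta(w_k)-r_k)$ to $G$. Maximality and (13) give
$$\sigma(\bar s-r_k)\le C\varepsilon/\delta+\big(\chi(t,x_{k+1})-\chi(t,x_k)\big)/\varepsilon .$$
If the left side is positive, then $r_k\le C$. This is immediate for $\sigma=1$, and follows from $|\chi_x|\le\frac12$ for $\sigma=-1$. Taylor's formula then bounds the right side by $C(|\chi_x(t,x_k)|+\varepsilon/\delta)$. Since $V$ is monotone and Lipschitz, (2) gives in every case
$$\sigma\big(h(\bar\theta)-V(r_k,w_k)\big)\le C\big(|\chi_x(t,x_k)|+\delta\big).\tag{16}$$

*Comparison with nearby points.* With $u_i$ the macroscopic input, define
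$$\Phi(\tau,y)=\langle F[\zeta,y],s_{\bar\theta}\rangle-y+h(\bar\theta)\int_{t'}^\tau u_i(\cdot,x_*),$$
$$\Phi^\varepsilon(\tau)=\langle F^\varepsilon[\xi,k],s_{\bar\theta}\rangle-x_k+h(\bar\theta)\int_{t'}^\tau u_i(\cdot,x_*).$$
By Lemma 2, $\Phi_y=m$ and $\Phi_\tau=-q+S$, with $|S|\le C_K\delta$ near $(t,\bar y)$.

The function $\partial_\theta G$ is locally Lipschitz in $(\tau,y)$. So (13) and (15) give
$$\mathcal E(\tau)+\chi(\tau,x_k(\tau))\ge\sigma\big(\Phi^\varepsilon(\tau)-\Phi(\tau,y)\big)+\text{const}-O\big((|\tau-t|+|y-\bar y|)^2\big),$$
with equality at $(t,\bar y)$. Lemma 3, applied to $-\sigma\Phi$, yields
$$\dot{\mathcal E}+\chi_t+\dot x_k\chi_x-\sigma\dot\Phi^\varepsilon\le C_K\delta .$$
The mass between $\xi$ and $k$ is at most $C_K\delta$. Hence (1) and (16) give
$$\sigma\dot\Phi^\varepsilon\le C_K\delta+C\omega+C|\chi_x| ,$$
where the last constant does not depend on $C_1$. Choosing $C_1\ge C+\bar v$, we obtain $\dot{\mathcal E}\le C_K\delta+C\omega$.

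*Lane changes.* By (15), a change outside the window leaves $\mathcal E$ unchanged. A change inside it alters $E$ by at most $C\varepsilon$ for each vehicle that stays in the lane.

Compare a newly arrived vehicle with its follower if $\sigma=1$, and with its leader if $\sigma=-1$. If that neighbor is at distance $\ell$, then $E_{\rm new}\le E_{\rm neighbor}+C\varepsilon-\ell$, while their values of $\chi$ differ by at most $\ell/2$. Thus each change in the window raises $\mathcal E$ by at most $C\varepsilon$. By Lemma 4(a), the total rise is at most $C_K\delta^2$.

Now integrate over $[t',t'']$, and let $k'$ be a maximizer at $t'$. Since $\chi\ge0$ and $\chi(t'',x_*)=0$, the lemma follows. ∎

### 4.5 Convergence

The two estimates combine into the main result.

**Theorem 8.** *Consider the vehicles of Section 2.1, with any predictable input $U^\varepsilon$, and fix $T>0$. There is an event of probability at least $1-C\varepsilon^3$ on which every entropy solution of (3) on $[0,T]$, with any input $U$, satisfies*
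$$\mathcal D(t)\le C\Big(d(0)+\int_0^t|U^\varepsilon-U|\,d\tau+\varepsilon^{1/2}\log^{3/2}\frac1\varepsilon\Big),\qquad0\le t\le T.\tag{17}$$
*The constant depends only on $T$, the model, and the upper and lower density bounds of the solution.*

**Proof.** Work on $\mathcal G_\varepsilon$, and first assume $\delta\le T_0$ and (8).

*Backward iteration.* Start at $t\le t_*$ from a vehicle with $|x_k|\le2$, and with $\Gamma(t)=0$. Apply Lemma 7 repeatedly down to $t_0$. There are at most $2T_0/\delta$ steps, so the positions move by at most $C_KT_0\le\frac12$ in total.

Before each step we must check the bound on $\Gamma$. By (14), $\Gamma(\tau)$ is a sum of increments of the form (11). On each step $|\xi-\zeta|\le\bar v\delta$. By (10) and (12), the integral terms therefore sum to at most $C_KT_0\delta$ in $\|\cdot\|_3$. The remaining terms sum to a single $M(\Omega)$, where $\Omega$ lies between $\xi^0$ and the concatenation of the cuts. This concatenation has jumps of at most $C_K\delta$, at times $\delta$ apart, so Lemma 4(b) applies. Hence $\|\Gamma(\tau)\|_3\le C_KT_0\delta\le\delta$.

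At time $t_0$ we have $y_k=x_k$, so $E\le C\delta$ there. Summing the steps gives
$$E(t,k,0)\le C\delta+C_KT_0\delta\le C\delta .$$
This holds for both signs $\sigma$. Lemmas 5 and 6 then imply
$$\|F^\varepsilon[\xi^0,k]-F[\zeta^0,x_k]\|_2\le C\delta\qquad(|x_k|\le2).\tag{18}$$

*Removal of the a priori bound.* Applied to consecutive vehicles, (18) shows that every gap is at most $C\delta$. Applied at the two ends of an arc, it gives $d\le C\delta$. Applied to the vehicle just ahead of $\xi^0$, it gives $|\xi^0-\zeta^0|\le C\delta$. So (8) implies the same bounds with a constant $C_2\ge1$ that is independent of $K$.

Almost surely, there are finitely many lane changes and they occur one at a time. Speeds are bounded. Hence there is a random $\tau_0>0$ such that bounds with constant $C_2$ up to time $t$ imply bounds with constant $C(C_2+1)$ up to time $t+\tau_0$. Fix $K=C(C_2+1)$, and then fix $T_0$. Induction in steps of $\tau_0$ proves (8) on all of $[t_0,t_1]$.

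*Detector counts.* The passages at $x^0$ since $t_0$ equal the mass between $x^0$ and the reference curve, minus the net gain by lane changes in the region between them. This holds exactly for $f$. For the vehicles it holds up to an error $C\delta$ from the endpoints. The two masses differ by at most $C\delta$ by (8). The two gains differ by at most $C\delta$, by Lemma 4(b) and the proof of (12). Since $x^0$ is arbitrary, $\mathcal D(t_1)\le C\delta$.

*Iteration in time.* If $\delta>T_0$, conservation of the total mass gives $\mathcal D(t_1)\le C(1+d(0))\le C\delta/T_0$. The time $T_0$ is now fixed, so in both cases
$$\mathcal D(t_1)\le C\Big(\mathcal D(t_0)+e_\varepsilon+\int_{t_0}^{t_1}\omega\Big).$$
Iterating at most $\lceil T/T_0\rceil$ times proves (17). ∎

**Corollary 9.** *Two entropy solutions with inputs $U,U'$ satisfy*
$$\mathcal D(t)\le C\Big(d(0)+\int_0^t|U-U'|\,d\tau\Big).$$
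*In particular, entropy solutions are unique.*

**Proof.** Approximate the first solution by vehicles with input $U$, as in Section 2.3. Apply (17) to both solutions, and let $\varepsilon\to0$. ∎

**Proposition 10.** *Let $n\ge2$, and let the rates $a_{ij}$ be positive constants. Start from a deterministic configuration of order $1/\varepsilon$ vehicles. For $t>0$ and small $\varepsilon$, every deterministic prediction of the mass in lane 1 at time $t$ has error at least $c(t)\sqrt\varepsilon$ with probability at least $\frac12$.*

**Proof.** The lanes of the vehicles are independent Markov chains. So the number in lane 1 is a sum of order $1/\varepsilon$ independent Bernoulli variables, with parameters bounded away from $0$ and $1$. By the Berry–Esseen theorem, any interval of length $2c/\sqrt\varepsilon$ has probability at most $C(c+\sqrt\varepsilon)$. ∎

The exponent $1/2$ in (17) therefore cannot be improved.

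## 5 Output Feedback Control of the Vehicles

We now let the input depend on measurements. A *history* $X$ consists of the vehicle distributions and detector counts on $[0,T]$, either discrete or macroscopic. A feedback law $\mathcal K$ assigns an input to each history. We call it *count-Lipschitz* if
$$|\mathcal K[X](t)-\mathcal K[X'](t)|\le L_{\mathcal K}\,\mathcal D(t),\tag{19}$$
where $\mathcal D$ is the distance between $X$ and $X'$. Such a law is causal.

By integration by parts, (19) holds for any Lipschitz map into $\mathcal U$ of finitely many signals of the forms
$$\int_{\mathbb T}H(x)\rho_i(t,x)\,dx,\qquad\int_0^tH(t-\tau)\,dN_i(\tau,x_d),$$
with kernels $H$ of bounded variation. The second form includes finite-dimensional linear observers driven by a detector at $x_d$.

The rates are part of the input, so (19) also covers driver behavior. For example, $a_{ij}$ may depend smoothly on $w$ and on the densities of all lanes, smoothly averaged over a fixed look-ahead distance, provided the result lies in $\mathcal U$.

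**Theorem 11.** *Let the initial data be as in Theorem 1, and let $\mathcal K$ be count-Lipschitz. Then (3) with $U=\mathcal K[X]$ has a unique entropy solution on $[0,T]$. Every vehicle process with $U^\varepsilon=\mathcal K[X^\varepsilon]$ almost everywhere in time satisfies*
$$\mathcal D(T)\le C\Big(d(0)+\varepsilon^{1/2}\log^{3/2}\frac1\varepsilon\Big)$$
*with probability at least $1-C\varepsilon^3$.*

**Proof.** By Theorem 1 and Corollary 9, each input $U$ has a unique history $X_U$, with uniform density bounds. Moreover,
$$|\mathcal K[X_U](t)-\mathcal K[X_{U'}](t)|\le CL_{\mathcal K}\int_0^t|U-U'|\,d\tau .$$
So an iterate of $U\mapsto\mathcal K[X_U]$ is a contraction on the complete space $L^1(0,T;\mathcal U)$. This gives existence and uniqueness. For the vehicles, insert (19) into (17) and apply Gronwall's lemma. ∎

For laws that use sampled or delayed measurements, the closed-loop vehicle process can be constructed step by step. If such a count-Lipschitz law brings (3) to a steady state by time $t_f$, then the vehicles are within the above error of that state throughout $[t_f,T]$.

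## 6 Two-lane Scenario without Closure

This section compares the limit with models that have two equations per lane. Take $n=2$, $u_i=1$, $a_{12}=1/T_f$, $a_{21}=1/T_s$, and $W_1=W_2=v_m$ in the interior of $I$.

Testing (3) with $\varphi=1$ gives exactly the density equations of [1]. Testing with $\varphi=w$ gives balance laws for $\rho_i\bar w_i$, where $\bar w_i$ is the mean of $\mu_i=f_i/\rho_i$. These laws would close if $\bar w_i$ were equal to $\hat w_i:=v_i+p(\rho_i)$.

For $0<v_i<\bar v$, the relation $\langle f_i,s_{v_i}\rangle=1$ reads
$$\int_I s_{v_i}(w)\,\mu_i(dw)=s_{v_i}(\hat w_i).$$
The function $s_{v_i}$ is decreasing and uniformly convex on $I$. So $\hat w_i$ lies in the convex hull of the support of $\mu_i$, and Taylor's formula gives
$$c\operatorname{Var}\mu_i\le\bar w_i-\hat w_i\le C\operatorname{Var}\mu_i .\tag{20}$$
Lane changing creates this variance even from monokinetic data. No modification of the source terms can account for it.

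**Theorem 12.** *Let $\rho_1^\star/T_f=\rho_2^\star/T_s$ and $0<v_m-p(\rho_i^\star)<\bar v$ for $i=1,2$. Arbitrarily close to the steady state $\rho_i^\star\delta_{v_m}$, there are spatially uniform monokinetic data with the following property. For every $t_0>0$, restart (3) at $t_0$ from the monokinetic state with the same densities and velocities. Then the restarted and original solutions have different velocities at some later time.*

*Consequently, no autonomous evolution law for $(\rho_1,v_1,\rho_2,v_2)$ with unique solutions describes the many-vehicle limit for all monokinetic data near this steady state.*

**Proof.** Uniform solutions satisfy the linear equation $\partial_tf_i=Q_if$, and they satisfy (5) trivially. Consider those with densities $\rho_i^\star$ and free speeds within a small $a>0$ of $v_m$. Both properties are preserved in time. They imply $|\hat w_i-v_m|\le a$ and $0<v_i<\bar v$, so they are also preserved by restarting.

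Put $y_i=\langle f_i,w-v_m\rangle$ and $z_i=\langle f_i,(w-v_m)^2\rangle$. Then
$$\dot y=(\mathsf A-\mathsf B)y,\qquad\dot z=(\mathsf A-2\mathsf B)z,\qquad\mathsf A=\begin{bmatrix}-1/T_f&1/T_s\\1/T_f&-1/T_s\end{bmatrix},\qquad\mathsf B=\operatorname{diag}(1/T_i^e).$$
By the Perron–Frobenius theorem, $\mathsf A-\mathsf B$ has a positive left eigenvector $l$. Call its eigenvalue $-\lambda$. Then $e^{\lambda t}\,l\cdot y$ is constant. Since $z\ge0$ and $\mathsf B$ has a positive diagonal, $e^{\lambda t}\,l\cdot z\to0$.

Consider the quantity
$$Y(t)=e^{\lambda t}\sum_il_i\rho_i^\star(\hat w_i-v_m),$$
which at a given time depends only on the densities and velocities. By (20), $Y(\infty)$ equals the constant $e^{\lambda t}\,l\cdot y$. Also by (20), $Y(t)\le Y(\infty)$, with equality exactly when both lanes are monokinetic at time $t$.

Start from the free speed $v_m+a$ in lane 1 and $v_m-a$ in lane 2. At any $t_0>0$, each lane contains free speeds on both sides of $v_m$. Hence $Y(t_0)<Y(\infty)$. The restarted solution has the same value $Y(t_0)$ and is monokinetic at $t_0$, so its limit is $Y(t_0)$. The two limits differ, and therefore so do the velocities. By Theorem 8, both solutions are many-vehicle limits. ∎

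The defect (20) is quadratic in the spread of free speeds, so it is invisible to linearization at this steady state. If all vehicles start with $w=v_m$, it vanishes for all time. In that case (3) reduces to two first-order conservation laws with linear exchange.

## 7 Conclusion

For ARZ vehicles that change lanes at random on a ring road and keep their free speed, the macroscopic limit is the kinetic system (3). For data of bounded variation away from vacuum, the limit holds through shocks, on every finite horizon, at a rate that is optimal up to a logarithm. It persists under count-Lipschitz feedback. Density exchange terms are correct for these vehicles, but densities and velocities alone do not determine the evolution.

The results rely on the speed cap and on rates that ignore the individual gaps. A lane may therefore become overfull, in which case its vehicles stop. Gap acceptance is not covered. Neither is the rule in which a vehicle keeps its instantaneous velocity, which is the rule suggested by the momentum terms of [1]. Extending Theorem 11 to the boundary actuation of [1], and designing backstepping controllers for (3), remain open.
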